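# Exact Convergence Rates for Training Neural Networks with Noisy Data

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study the training of a one-layer network with fixed nodes from data with $L^2$-error $\delta$, when the coefficients are neither penalized nor constrained. Burger and Engl estimated the resulting $H^s$-error through the smallest eigenvalue of a Gram matrix, for which their hypotheses give no lower bound. Under the same hypotheses we construct nodes for which this eigenvalue drops out of the estimate, and we determine the best possible rates.

For every network function of class $C^r$, suitable random nodes give the rate $\delta^{1-s/r}$, which no method can improve on this class. For deterministic nodes the exact worst-case rate is $\delta^\kappa$, with an explicit exponent $\kappa<1-s/r$ that depends on the dimensions.

**Keywords:** ill-posed problems, least-squares collocation, neural networks, inverse inequalities, determinantal sampling.

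**AMS Subject Classification:** 41A17, 41A25, 41A30, 65J20.

**Short Title:** Exact Rates for Network Training.

## 1 Introduction

Our subject is the recovery of a function $f\in H^s(\Omega)$, $\Omega\subset\mathbf R^d$, by a network

$$\sum_{j=1}^n c_j\phi(x,t_j),\qquad t_j\in P\subset\mathbf R^p, \tag{1.1}$$

from an observation $f^\delta$ with

$$\|f-f^\delta\|_{L^2}\le\delta. \tag{1.2}$$

For $s\ge1$ this problem is ill-posed. Burger and Engl [4] fix the nodes $t_j$ in advance and compute the coefficients by least-squares collocation, so that the discretization is the only source of stability. They assume that $\phi$ is of class $C^r$, $r=2s+2m$, and that

$$f=Th:=\int_P\phi(\cdot,t)h(t)\,dt,\qquad h\in L^2(P). \tag{1.3}$$

Their main result [4, Theorem 4.3] bounds the error of the trained network by

$$\|f-f_n^\delta\|_{H^s}\le c_1\Delta_n^{r/2}+c_2\sqrt{n/\sigma_n}\;\delta. \tag{1.4}$$

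Here $\Delta_n$ is the fill distance of the nodes, and $\sigma_n$ is the smallest nonzero eigenvalue of the $H^s$-Gram matrix $\Phi_n$ of the units. The first term is derived there for $p=1$.

Since $\sigma_n$ can be arbitrarily small, (1.4) guarantees no rate in $\delta$. We remove $\sigma_n$ and find the exact rates. Put

$$D=\min(d,p),\quad \rho=r-s,\quad \theta=\frac s\rho,\quad a=\frac12+\frac\rho D,\quad b=\theta\Big(a+\frac12\Big)=\frac sD+\frac s\rho,$$

and

$$\kappa=\frac a{a+b}=\frac{r-s}{\,r+\dfrac{sD}{D+2(r-s)}\,}. \tag{1.5}$$

The following table compares our results with (1.4). All rows refer to the same training method, and the nodes never depend on $f$ or $f^\delta$.

| | error bound | rate for the best $n$ |
|---|---|---|
| estimate (1.4), $\Phi_n$ nonsingular | $\Delta_n^{r/2}+\sqrt{n/\sigma_n}\,\delta$ | at best $\delta^{r/(3r-2s+D)}$ |
| our deterministic nodes | $n^{-a}+n^{b}\delta$ | $\delta^\kappa$ |
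| our random nodes | $n^{-a}+n^{\theta a}\delta$ | $\delta^{1-s/r}$ |

For $d=p=s=m=1$ the three exponents are $4/11$, $21/29$ and $3/4$. On the class of $C^r$ network functions, the second rate is optimal among all deterministic node sets of any size, and the third is optimal among all reconstruction methods. Thus randomness is needed to make unpenalized training order optimal on this class.

Section 2 reduces the problem to an approximation estimate and an inverse inequality. In Section 3 we construct the nodes and treat exact data. Section 4 contains the main estimates and the matching lower bounds. Section 5 deals with ordinary least squares.

### 1.1 Penalized Training

Burger and Neubauer [6] analyzed Tikhonov regularization for networks, and Li and Lu [15] treat penalties given by network norms. Wang, Zhu and Zhang [24] use the width as a regularization parameter, but bound or penalize the network as well. If the $H^r$-norm of the network is kept bounded and the residual is $\mathcal O(\delta)$, the rate $\delta^{1-s/r}$ follows by interpolation (cf. [12]). In our setting the coefficients are free, and stability has to come from the nodes.

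### 1.2 Inverse Inequalities

The analysis of projection methods by an approximation estimate and an inverse inequality goes back to Natterer [21]. For networks, inverse inequalities and eigenvalue bounds are known for particular activations: see [16, 17] for ReLU$^k$ on spheres, [18] for bounded domains, and [3] for Gaussian and tanh-difference units. Such results use the form of the activation, and for that activation they can be sharper than ours. We use only an upper bound for the derivatives of $\phi$.

### 1.3 Sampling and Subset Selection

For exact data, Burger and Neubauer [5] obtained the rate $n^{-\rho/p}$. Siegel and Xu [22] gained a factor $n^{-1/2}$ with nodes that depend on $f$. For fixed nodes, the rate $n^{-a}$ follows by duality from the sampling theorem of Dolbeault, Krieg and Ullrich [11], so this rate alone is not new. Lemma 3.1 proves the version we need by the barrier method of Batson, Spielman and Srivastava [1]; see also [7].

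We then thin out the nodes by determinantal sampling. The identity in Lemma 3.2 is known [8, 20]. Related ideas appear in kernel interpolation [2], in bounds for inverse matrices [9], and in work on implicit regularization [13]. The simplex in Lemma 4.4 is a standard extremal configuration in subset selection (cf. [9, 10]).

To our knowledge, the simultaneous approximation and stability bounds for arbitrary smooth $\phi$, the exponent (1.5), and the gap between deterministic and random nodes are new.

## 2 Network Training and Projections

Let $\Omega$ be a bounded Lipschitz domain, and let $P$ be a bounded domain with Lebesgue measure normalized to one. Let $s\ge1$ and $r\ge2s$ be integers. We take $\phi$ to be the restriction of a $C^r$ function on $\mathbf R^{d+p}$, and $\|\phi\|_{C^r}$ is the largest supremum of its derivatives of order at most $r$. We write $\phi_t=\phi(\cdot,t)$.

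Training uses an inner product $\langle\cdot,\cdot\rangle_s$ on $H^s(\Omega)$ whose norm $\|\cdot\|_s$ is equivalent to the standard norm $\|\cdot\|_{H^s}$. To admit data in $L^2$, one needs

$$|\langle v,g\rangle_s|\le c_0\|v\|_{H^{2s}}\|g\|_{L^2}\qquad\text{for all }g\in H^s(\Omega) \tag{2.1}$$

and all networks $v$. This is the content of identity (2.4) in [4]. We allow either of two choices.

- For the standard inner product, (2.1) follows by partial integration if $v$ satisfies the natural boundary conditions, in particular if $v\in C_c^\infty(\Omega)$.
- Let $\mathcal E$ be Stein's extension operator, which is bounded from $H^q(\Omega)$ to $H^q(\mathbf R^d)$ for every $q\in\mathbf N_0$ [23, Chapter VI]. For $\langle v,g\rangle_s=\langle\mathcal Ev,\mathcal Eg\rangle_{H^s(\mathbf R^d)}$, partial integration gives (2.1) for every $v\in H^{2s}(\Omega)$.

Fix one of these, together with its constant $c_0$. Let $\mathcal A$ be the class of all $\phi$ with $\|\phi\|_{C^r}\le1$ whose networks satisfy (2.1). With the second choice, $\mathcal A$ is the whole unit ball of $C^r$. Unless stated otherwise, the constants $c,C>0$ and those implied by $\asymp$ depend only on $\Omega,P,r,s$ and the inner product.

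For a finite set $\tau\subset P$, let $V_\tau=\operatorname{span}\{\phi_t:t\in\tau\}$, and let $\Pi_\tau$ be the orthogonal projector onto $V_\tau$. By (2.1) there are $k_t\in L^2(\Omega)$ with $\langle k_t,g\rangle_{L^2}=\langle\phi_t,g\rangle_s$ for all $g\in H^s(\Omega)$. The trained network of [4] is the element $f_\tau^\delta\in V_\tau$ with

$$\langle f_\tau^\delta,\phi_t\rangle_s=\langle f^\delta,k_t\rangle_{L^2},\qquad t\in\tau. \tag{2.2}$$

Its worst-case error is

$$e(\tau,\delta)=\sup\big\{\|f-f_\tau^\delta\|_s:\ f=Th,\ \|h\|_{L^2}\le1,\ \|f-f^\delta\|_{L^2}\le\delta\big\}.$$

We shall estimate it through

$$J(\tau)=\|(I-\Pi_\tau)T\|,\qquad \gamma(\tau)=\sup_{0\ne g\in H^s}\frac{\|\Pi_\tau g\|_s}{\|g\|_{L^2}},\qquad \beta(\tau)=\sup_{0\ne v\in V_\tau}\frac{\|v\|_{H^r}}{\|v\|_s},$$

with $\beta(\tau)=0$ if $V_\tau=\{0\}$.

**Lemma 2.1.** *Let $\phi\in\mathcal A$. Then $\gamma(\tau)\le C\beta(\tau)^\theta$. For $f\in H^s(\Omega)$ and data with (1.2),*

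$$\|f-f_\tau^\delta\|_s\le\|f-\Pi_\tau f\|_s+\gamma(\tau)\delta. \tag{2.3}$$

*Moreover,*

$$e(\tau,\delta)\ge\max\{J(\tau),\gamma(\tau)\delta\}. \tag{2.4}$$

*Proof.* Let $v=\Pi_\tau g$. By (2.1) and the interpolation inequality $\|v\|_{H^{2s}}\le C\|v\|_s^{1-\theta}\|v\|_{H^r}^\theta$,

$$\|v\|_s^2=\langle v,g\rangle_s\le c_0\|v\|_{H^{2s}}\|g\|_{L^2}\le C\beta(\tau)^\theta\|v\|_s\|g\|_{L^2}. \tag{2.5}$$

This proves the first claim. Hence $\Pi_\tau$ extends continuously to $L^2(\Omega)$, and (2.2) says that $f_\tau^\delta=\Pi_\tau f^\delta$. This gives (2.3). For (2.4), take first $f^\delta=f$ and then $f=0$. □

**Lemma 2.2.** *Let $\|\phi\|_{C^r}\le1$, and let $0\le q<r$ be an integer. For every $N\in\mathbf N$ there is a subspace $U\subset H^q(\Omega)$ with $\dim U\le N$ and*

$$\operatorname{dist}_{H^q}(\phi_t,U)\le CN^{-(r-q)/D}\qquad\text{for all }t\in P.$$

*Proof.* For bounded $N$ we may take $U=\{0\}$, so let $N$ be large.

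If $D=d$, multiply $\phi_t$ by a fixed cutoff function equal to one on $\Omega$, and regard the product as a periodic function on a larger cube. Its $H^r$-norm is bounded. Truncating the Fourier series at frequency $cN^{1/d}$ gives the assertion.

If $D=p$, cover $P$ by at most $cN$ cubes of side $CN^{-1/p}$. On each cube use the Taylor polynomial in $t$ of degree $r-q-1$. Let $U$ be spanned by all Taylor coefficients, which are functions of $x$. The remainder and its $x$-derivatives up to order $q$ are $\mathcal O(N^{-(r-q)/p})$. □

This lemma justifies the first row of the table. Suppose that $\Phi_n$ is nonsingular, and take $q=s$ and $N=\lfloor n/2\rfloor$. Splitting each unit into its components in $U$ and $U^\perp$ writes $\Phi_n$ as a matrix of rank at most $n/2$ plus a nonnegative matrix of trace at most $Cn^{1-2\rho/D}$. Hence $\sigma_n\le Cn^{-2\rho/D}$.

Since $\Delta_n\ge cn^{-1/D}$, the right-hand side of (1.4) is at least a constant multiple of

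$$n^{-r/(2D)}+n^a\delta\ \ge\ \delta^{\kappa_0},\qquad \kappa_0=\frac r{r+D+2\rho}<\frac12.$$

The inequality $\kappa>\kappa_0$ is equivalent to $2sr(D+\rho)<\rho(D+2\rho)^2$. It always holds, because $sr\le2\rho^2$.

## 3 Convergence Results

In this section $X$ is any real Hilbert space, and $t\mapsto\phi_t\in X$ is bounded and continuous. The objects $T$, $\Pi_\tau$ and $J(\tau)$ are taken with respect to $X$. With $(u\otimes u)g=\langle g,u\rangle u$, let

$$K=TT^*=\int_P\phi_t\otimes\phi_t\,dt.$$

This is a nonnegative operator of trace class. We fix $N\in\mathbf N$ and $\lambda>0$ such that

$$\sup_{t\in P}\operatorname{dist}_X(\phi_t,U)\le\lambda\sqrt N\quad\text{for some subspace }U\text{ with }\dim U\le N. \tag{3.1}$$

The first step is to select candidates for the nodes.

**Lemma 3.1.** *There are $t_1,\dots,t_{12N}\in P$, not necessarily distinct, such that*

$$K\le K_N+\lambda^2I,\qquad\text{where}\quad K_N=\sum_{j=1}^{12N}\psi_j\otimes\psi_j,\quad \psi_j=\frac{\phi_{t_j}}{\sqrt{2N}}. \tag{3.2}$$

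*Proof.* For a positive, boundedly invertible operator $A$, put $\Psi(A)=\operatorname{tr}(KA^{-1})$. Let $\mu_1\ge\mu_2\ge\dots$ be the eigenvalues of $K$. By (3.1), $\sum_{j>N}\mu_j\le\int_P\operatorname{dist}(\phi_t,U)^2dt\le N\lambda^2$. Thus $A_0=K+\lambda^2I$ satisfies

$$\Psi(A_0)=\sum_j\frac{\mu_j}{\mu_j+\lambda^2}\le2N.$$

We claim that, whenever $\Psi(A)\le2N$, there is $t\in P$ such that

$$A_+=A-\frac1{6N}K+\frac1{2N}\phi_t\otimes\phi_t$$

is positive and boundedly invertible, with $\Psi(A_+)\le\Psi(A)$.

The norm of $A^{-1/2}KA^{-1/2}$ is at most its trace, so $K\le2NA$. Hence $G=A-K/(6N)$ satisfies $\frac23A\le G\le A$, and $\Psi(G)\le3N$. Put $\xi=\operatorname{tr}(KG^{-1}KG^{-1})$. The resolvent identity and $A^{-1}\le G^{-1}$ give

$$\Psi(G)-\Psi(A)=\frac1{6N}\operatorname{tr}(KG^{-1}KA^{-1})\le\frac\xi{6N}.$$

By the Sherman–Morrison formula,

$$\Psi(G)-\Psi(A_+)=\frac{\langle G^{-1}KG^{-1}\phi_t,\phi_t\rangle}{2N+\langle G^{-1}\phi_t,\phi_t\rangle}.$$

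The numerator has integral $\xi$ over $P$, and the denominator has integral $2N+\Psi(G)\le5N$. So the quotient is at least $\xi/(6N)$ for some $t$, which proves the claim.

Starting from $A_0$ and applying the claim $12N$ times, we reach the positive operator $\lambda^2I-K+K_N$. □

The candidates approximate well, but their span may contain rapidly oscillating functions. We therefore discard some of them. For $S\subset\{1,\dots,12N\}$, let $\Gamma_S=(\langle\psi_i,\psi_j\rangle)_{i,j\in S}$, with $\det\Gamma_\emptyset=1$. Given $\alpha>0$, draw $S$ with probability proportional to

$$\alpha^{-|S|}\det\Gamma_S, \tag{3.3}$$

and put $\tau(\alpha)=\{t_j:j\in S\}$. Almost surely the selected units are linearly independent.

**Lemma 3.2** (cf. [8, 20]). *We have $\mathbf E\,\Pi_{\tau(\alpha)}=K_N(K_N+\alpha I)^{-1}$.*

*Proof.* Expansion in principal minors gives

$$\sum_S\alpha^{-|S|}\det\Gamma_S=\det(I+K_N/\alpha).$$

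Apply the same identity to the family enlarged by a vector $g$, and subtract. Adjoining $g$ multiplies a Gram determinant by the squared distance of $g$ from the span. Hence

$$\frac1\alpha\sum_S\alpha^{-|S|}\det\Gamma_S\,\operatorname{dist}\big(g,\operatorname{span}\{\psi_j\}_{j\in S}\big)^2=\det\Big(I+\frac{K_N+g\otimes g}\alpha\Big)-\det\Big(I+\frac{K_N}\alpha\Big).$$

The right-hand side equals $\det(I+K_N/\alpha)\langle(K_N+\alpha I)^{-1}g,g\rangle$. Therefore

$$\mathbf E\|g-\Pi_{\tau(\alpha)}g\|^2=\alpha\langle(K_N+\alpha I)^{-1}g,g\rangle\qquad\text{for all }g\in X, \tag{3.4}$$

which is equivalent to the assertion. □

**Proposition 3.3.** *For every $f=Th$,*

$$\mathbf E\|f-\Pi_{\tau(\lambda^2)}f\|^2\le\lambda^2\|h\|_{L^2}^2. \tag{3.5}$$

*For every $\alpha>0$,*

$$\mathbf E\,J(\tau(\alpha))^2\le\lambda^2+12N\alpha. \tag{3.6}$$

*Proof.* By (3.2), the operator $(K_N+\lambda^2I)^{-1/2}T$ has norm at most one. Thus

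$$\langle(K_N+\lambda^2I)^{-1}f,f\rangle\le\|h\|_{L^2}^2, \tag{3.7}$$

and (3.5) follows from (3.4). For $\Pi=\Pi_{\tau(\alpha)}$, (3.2) also gives

$$J(\tau(\alpha))^2=\|(I-\Pi)K(I-\Pi)\|\le\lambda^2+\operatorname{tr}\big((I-\Pi)K_N\big).$$

By Lemma 3.2, the trace has expectation $\alpha\operatorname{tr}(K_N(K_N+\alpha I)^{-1})\le12N\alpha$. □

So $\alpha=\lambda^2$ gives accuracy $\lambda$ for each single $f$, whereas (3.6) needs $\alpha\approx\lambda^2/N$ to give it for all $f$ at once. We shall see that this loss cannot be avoided.

## 4 Stability

The same random selection also satisfies an inverse inequality. Let $\|\cdot\|_Z$ be any Hilbert norm on the span of all units, with $\|\phi_t\|_Z\le B$ for all $t$. Put

$$\beta_Z(\tau)=\sup_{0\ne v\in V_\tau}\frac{\|v\|_Z}{\|v\|_X}.$$

**Proposition 4.1.** *For every $\alpha>0$,*

$$\mathbf E\,\beta_Z(\tau(\alpha))^2\le\frac{6B^2}\alpha. \tag{4.1}$$

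*Moreover, there is a set $\tau$ of at most $12N$ nodes with*

$$J(\tau)^2\le26\lambda^2,\qquad\beta_Z(\tau)^2\le\frac{12NB^2}{\lambda^2}. \tag{4.2}$$

*Proof.* On $W=\operatorname{span}\{\psi_j\}$, define $Y\ge0$ by $\langle Yv,v\rangle_X=\|v\|_Z^2$. Then $\beta_Z(\tau(\alpha))^2\le\operatorname{tr}(Y\Pi_{\tau(\alpha)})$. Lemma 3.2 and the inequality $K_N(K_N+\alpha I)^{-1}\le K_N/\alpha$ yield

$$\mathbf E\operatorname{tr}(Y\Pi_{\tau(\alpha)})\le\frac1\alpha\operatorname{tr}(YK_N)=\frac1\alpha\sum_{j=1}^{12N}\|\psi_j\|_Z^2\le\frac{6B^2}\alpha.$$

Now let $\alpha=\lambda^2/N$. By (3.6) and (4.1), the random variable

$$\frac{J(\tau(\alpha))^2}{13\lambda^2}+\frac{\lambda^2\beta_Z(\tau(\alpha))^2}{6NB^2}$$

has expectation at most $2$. Any outcome for which it is at most $2$ satisfies (4.2). □

We can now state the estimates that replace (1.4).

**Theorem 4.2.** *Let $\phi\in\mathcal A$ and $n\in\mathbf N$.*

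1. *There is a set $\tau_n$ of at most $n$ nodes such that, for all $f=Th$, all $\delta\ge0$ and all data with (1.2),*
$$\|f-f_{\tau_n}^\delta\|_s\le C\big(n^{-a}\|h\|_{L^2}+n^b\delta\big). \tag{4.3}$$

2. *There is a random set $\tau$ of at most $n$ nodes such that, for all $f=Th$ and all $\delta\ge0$,*
$$\Big(\mathbf E\sup_{\|f-f^\delta\|_{L^2}\le\delta}\|f-f_\tau^\delta\|_s^2\Big)^{1/2}\le C\big(n^{-a}\|h\|_{L^2}+n^{\theta a}\delta\big). \tag{4.4}$$

*Proof.* For $n<12$ take the empty set. Otherwise let $N=\lfloor n/12\rfloor$, $X=(H^s(\Omega),\|\cdot\|_s)$ and $Z=H^r(\Omega)$. Then $\beta_Z=\beta$ and $B\le C$. By Lemma 2.2, (3.1) holds with some $\lambda\asymp n^{-a}$.

The set in (4.2) has $J\le Cn^{-a}$ and $\beta\le Cn^{a+1/2}$. Lemma 2.1 gives $\gamma\le Cn^{\theta(a+1/2)}=Cn^b$, and (4.3) follows from (2.3).

For the second part take $\tau=\tau(\lambda^2)$. Since $\theta\le1$, Lemma 2.1, Jensen's inequality and (4.1) give

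$$\mathbf E\,\gamma(\tau)^2\le C\big(\mathbf E\,\beta(\tau)^2\big)^\theta\le Cn^{2\theta a}.$$

Together with (2.3) and (3.5), this proves (4.4). □

The supremum in (4.4) stands inside the expectation, so the noise may depend on the nodes that were drawn.

Lemma 2.1 also improves (1.4) for arbitrary nodes. Write $v\in V_\tau$ with a coefficient vector $\mathbf c$ orthogonal to the null space of $\Phi_n$. Then $\|v\|_{H^r}\le C\sqrt n\,|\mathbf c|\le C\sqrt{n/\sigma_n}\,\|v\|_s$. Hence the factor $\sqrt{n/\sigma_n}$ in (1.4) can always be replaced by its power $\theta=s/(s+2m)$.

Next, the convergence condition $n\delta^2/\sigma_n\to0$ of [4, Theorem 4.2] is replaced by an explicit one.

**Corollary 4.3.** *Let $f$ lie in the $H^s$-closure of the range of $T$. If $n=n(\delta)\to\infty$ and $n^b\delta\to0$, then $f_{\tau_n}^\delta\to f$ in $H^s(\Omega)$.*

*Proof.* For every $h$ we have $\|f-\Pi_{\tau_n}f\|_s\le\|f-Th\|_s+Cn^{-a}\|h\|_{L^2}$. Hence both terms in (2.3) tend to zero. □

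We turn to lower bounds. The units in the next lemma are the vertices of a centered simplex, all shifted by the same small oscillating function. Uniform approximation needs all vertices but one. In their sum, however, the vertices almost cancel and the oscillation dominates.

**Lemma 4.4.** *Let $Q\subset\Omega$ and $R\subset P$ be open axis-parallel cubes with sides $2\eta$ and $\eta$, where $0<\eta\le1$. Let $M=\ell^D$, where $\ell\ge\ell_0$ is a power of two. There is $\varphi\in C_c^\infty(Q\times R)$ with $\|\varphi\|_{C^r}\le\eta$ and the following property. If $\phi\in\mathcal A$ agrees with $\varphi$ on $\Omega\times R$ and on $Q\times P$, then every finite $\tau\subset P$ satisfies*

$$J(\tau)\ge c\,\eta^CM^{-a}\qquad\text{or}\qquad\gamma(\tau)\ge cM^b. \tag{4.5}$$

*The constants $c,C,\ell_0$ do not depend on $\eta$ or $\ell$.*

*Proof.* Identify $Q$ with $(0,2)^d$ and $R$ with $(0,1)^p$ by translation and dilation. All norms refer to the original variables. Fix $0\ne\omega\in C_c^\infty(0,1)$. Let $\omega_1,\dots,\omega_M$ be the functions

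$$\prod_{i\le D}\omega(\ell y_i-\nu_i)\prod_{D<i\le d}\omega(y_i),\qquad\nu\in\{0,\dots,\ell-1\}^D, \tag{4.6}$$

on $Q$. Define $\chi_1,\dots,\chi_M$ on $R$ in the same way, with $p$ in place of $d$. Each family consists of translates with disjoint supports.

Since $M$ is a power of two, there is a Hadamard matrix $(\varepsilon_{ij})$ of order $M$, that is, a matrix of signs with orthogonal rows. Put

$$u_i=\sum_j\varepsilon_{ij}\omega_j,\qquad\bar u=\frac1M\sum_iu_i.$$

In the standard inner product of $H^s(\Omega)$, the $u_i$ are orthogonal and have equal norms.

For an integer $L\ge\ell$, let $w$ be the sum of all functions (4.6) with $L$ in place of $\ell$, shifted by one in the variable $y_1$. Its support is disjoint from those of the $u_i$. We have

$$\|u_i\|_s\asymp\eta^{d/2}(\ell/\eta)^s,\qquad\|w\|_s\asymp\eta^{d/2}(L/\eta)^s,\qquad\|u_i\|_{L^2}\asymp\|w\|_{L^2}\asymp\eta^{d/2}. \tag{4.7}$$

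Define

$$z_i=\ell^{-r}(u_i-\bar u)+L^{-r}w,\qquad\varphi(x,t)=c'\eta^{r+1}\sum_{i=1}^M\chi_i(t)z_i(x).$$

A derivative of order $j$ is bounded by $C(\ell/\eta)^j$ for $\chi_i$, $u_i$ and $\bar u$, and by $C(L/\eta)^j$ for $w$. Since $L\ge\ell$ and the $\chi_i$ have disjoint supports, $\|\varphi\|_{C^r}\le\eta$ for a small constant $c'$.

We choose $L=\lfloor c''\ell^{1+D/\rho}\rfloor$, so that $ML^{-\rho}\ge(c'')^{-\rho}\ell^{-\rho}$. By (4.7), a sufficiently small constant $c''$ ensures

$$(M-1)L^{-r}\|w\|_s\ge2\ell^{-r}\|u_i-\bar u\|_s\qquad\text{for all }i. \tag{4.8}$$

Then choose $\ell_0$ so large that $L\ge\ell$. Note that $L^s\asymp M^b$.

Call an index $i$ *missing* if $\chi_i$ vanishes on $\tau$. If $i$ is not missing, then $z_i\in V_\tau$.

*Case 1: two distinct indices $i,j$ are missing.* Let $h=(\chi_i-\chi_j)/\|\chi_i-\chi_j\|_{L^2}$. Then

$$f=Th=\frac{c'}{\sqrt2}\,\eta^{r+1}\|\chi_i\|_{L^2}\,\ell^{-r}(u_i-u_j). \tag{4.9}$$

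Each unit $\phi_t$ with $t\in\tau$ either vanishes on $Q$ or is a multiple of some $z_k$ with $k\ne i,j$. In the standard inner product, $u_i-u_j$ is orthogonal to $u_k$, $\bar u$ and $w$, and hence to $V_\tau$. By equivalence of norms and $\|\chi_i\|_{L^2}\asymp\eta^{p/2}M^{-1/2}$,

$$J(\tau)\ge\|f-\Pi_\tau f\|_s\ge c\|f\|_{H^s}\ge c\,\eta^CM^{-1/2}\ell^{-\rho}=c\,\eta^CM^{-a}.$$

*Case 2: at most one index is missing.* Choose $i$ such that no other index is missing. Since $\sum_k(u_k-\bar u)=0$,

$$\sum_{k\ne i}z_k=(M-1)L^{-r}w-\ell^{-r}(u_i-\bar u)\in V_\tau. \tag{4.10}$$

By (4.8), the distance from $w$ to $V_\tau$ is at most $\frac12\|w\|_s$. Therefore

$$\|\Pi_\tau w\|_s\ge\tfrac12\|w\|_s\ge cL^s\|w\|_{L^2},$$

and so $\gamma(\tau)\ge cM^b$. □

**Theorem 4.5 (Exact Rates).** *The following statements hold for all sufficiently small $\delta>0$.*

1. *With the infimum taken over all finite sets $\tau\subset P$,*
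$$\sup_{\phi\in\mathcal A}\ \inf_\tau\ e(\tau,\delta)\asymp\delta^\kappa.$$
*The upper bound is attained with $n\asymp\delta^{-1/(a+b)}$. There is also one fixed $\phi_*\in\mathcal A$ for which $\inf_\tau e(\tau,\delta)\ge c\,\delta^\kappa|\log\delta|^{-C}$.*

2. *For $\|h\|_{L^2}\le1$ and $n\asymp\delta^{-1/(a+\theta a)}$, the error in (4.4) is at most $C\delta^{1-s/r}$. No reconstruction method, deterministic or random, achieves a smaller order uniformly over $\phi\in\mathcal A$ and $\|h\|_{L^2}\le1$.*

3. *For every $n$ there is $\phi\in\mathcal A$ such that every random set $\tau$ of at most $n$ nodes satisfies $\mathbf E\|f-\Pi_\tau f\|_s\ge cn^{-a}$ for some $f=Th$ with $\|h\|_{L^2}=1$. Hence the numbers of nodes in 1 and 2 have minimal order.*

*Proof.* The upper bounds follow by balancing the two terms in (4.3) and (4.4). Every network function used below has its units in $C_c^\infty(\Omega)$, so (2.1) holds.

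1. Fix $Q$ and $R$, and take $\phi=\varphi$ from Lemma 4.4 with $M\asymp\delta^{-1/(a+b)}$. By (2.4) and (4.5), every $\tau$ satisfies
$$e(\tau,\delta)\ge c\min\{M^{-a},M^b\delta\}\ge c\,\delta^\kappa.$$
To obtain $\phi_*$, choose pairwise disjoint cubes $Q_k\subset\Omega$ and pairwise disjoint cubes $R_k\subset P$ with $\eta_k\asymp k^{-2}$. This is possible because $\sum k^{-2}<\infty$. For $\ell=2^k\ge\ell_0$, let $\varphi_k$ be given by Lemma 4.4. The series $\phi_*=\sum_k\varphi_k$ converges in $C^r$, and $\|\phi_*\|_{C^r}\le1$ because the supports are disjoint. Now (4.5) applies to $\phi_*$ for each such $k$. Take $k$ with $2^{kD}\asymp\delta^{-1/(a+b)}$, so that $\eta_k\asymp|\log\delta|^{-2}$.

2. Let $w$ be as in Lemma 4.4 for a fixed cube, and put $\phi(x,t)=cL^{-r}w(x)\in\mathcal A$. Choose $L\asymp\delta^{-1/r}$ so that $f=T1$ has $\|f\|_{L^2}\le\delta$. The datum $0$ is then admissible for both $f$ and $-f$. For one of them, the expected error of any method is at least $\|f\|_s\asymp\delta^{1-s/r}$.

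3. Take $\phi=\varphi$ for fixed cubes, with $4n\le M\le Cn$, and split the indices into $M/2$ pairs. For any set of at most $n$ nodes, both indices are missing in at least half of the pairs. So some fixed pair is missing with probability at least $\frac12$. Case 1 of Lemma 4.4, applied to the function (4.9) of this pair, gives the assertion. □

For analytic network functions the same construction gives an almost linear rate.

**Example 4.6.** Let $\Omega$ be a box, and let $\phi$ be real analytic near $\overline\Omega\times\overline P$. This includes the logistic, Gaussian and multiquadric networks of [4]. We use the second inner product of Section 2, and constants may now depend on $\phi$.

Taylor expansions of degree $cN^{1/D}$ on a fixed finite cover of $\overline P$ (if $D=p$) or of $\overline\Omega$ (if $D=d$) give (3.1) with $\lambda=Ce^{-cN^{1/D}}$. In the second case they are joined by a smooth partition of unity. Let $\|\cdot\|_Z$ be the $L^2$-norm of the holomorphic extension to a small complex neighborhood of $\overline\Omega$. Then (4.2) provides at most $n$ nodes with

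$$J\le Ce^{-cn^{1/D}},\qquad\beta_Z\le e^{Cn^{1/D}}.$$

Divide $\Omega$ into finitely many small boxes. By Cauchy's estimates, on each of them the Taylor polynomial of degree $k$ approximates a network $v$ in $C^{2s}$ with error at most $C2^{-k}\|v\|_Z$. Polynomials $\pi$ of degree $k$ on a box satisfy the classical Markov inequality $\|\nabla\pi\|_{L^2}\le Ck^2\|\pi\|_{L^2}$. Consequently

$$\|v\|_{H^{2s}}\le Ck^{2s}\big(\|v\|_s+2^{-k}\|v\|_Z\big).$$

Taking $k$ to be a large multiple of $n^{1/D}$ and arguing as in (2.5), we get

$$\|f-f_\tau^\delta\|_s\le C\big(e^{-cn^{1/D}}\|h\|_{L^2}+n^{2s/D}\delta\big).$$

Thus $\mathcal O(|\log\delta|^D)$ deterministic nodes yield the rate $\delta|\log\delta|^{2s}$.

## 5 Extensions

In practice the coefficients are often found by minimizing $\|v-f^\delta\|_{L^2}$ over $V_\tau$. Denote the minimizer by $\Pi_\tau^0f^\delta$. With random nodes, this method is order optimal in all intermediate Sobolev norms at once, and (2.1) is not needed.

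We use two facts about determinantal measures.

- Under (3.3), the probability that $S$ contains a given index set is the corresponding principal minor of the kernel $\Gamma(\Gamma+\alpha I)^{-1}$, where $\Gamma$ is the full Gram matrix [14, Theorem 2.2].
- If two commuting symmetric kernels satisfy $0\le F_1\le F_2\le I$, the associated random sets can be coupled so that the first is contained in the second [19, Section 8].

**Theorem 5.1.** *Let $\|\phi\|_{C^r}\le1$, $n\in\mathbf N$ and $\lambda_n=n^{-1/2-r/D}$. There is a random set $\tau$ of at most $n$ nodes such that, for every integer $0\le q<r$ and every $f=Th$,*

$$\mathbf E\sup_{\|f-f^\delta\|_{L^2}\le\delta}\|f-\Pi_\tau^0f^\delta\|_{H^q}\le C\lambda_n^{-q/r}\big(\lambda_n\|h\|_{L^2}+\delta\big).$$

*In particular, $\lambda_n\asymp\delta$ gives the rates $\delta^{1-q/r}$ simultaneously.*

*Proof.* For $n<12$ take the empty set. Otherwise apply Section 3 with $X=L^2(\Omega)$, $N=\lfloor n/12\rfloor$ and $\lambda\asymp\lambda_n$, as Lemma 2.2 permits. Let $Z=H^r(\Omega)$ and $\alpha_k=4^{-k}\lambda^2$. By the two facts above we can arrange that

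$$\tau(\alpha_0)\subset\tau(\alpha_1)\subset\cdots.$$

Put $\tau=\tau(\alpha_0)$, $\Pi_k=\Pi^0_{\tau(\alpha_k)}$ and $\beta_k=\beta_Z(\tau(\alpha_k))$. By interpolation,

$$\|v\|_{H^q}\le C\beta_k^{q/r}\|v\|_{L^2},\qquad v\in V_{\tau(\alpha_k)}. \tag{5.1}$$

Let $y=(K_N+\lambda^2I)^{-1}f$. Write $f=g+u$ with $g=K_Ny$ and $u=\lambda^2y$. By (3.7),

$$\sum_j\langle y,\psi_j\rangle^2+\lambda^2\|y\|_{L^2}^2\le\|h\|_{L^2}^2.$$

Hence $\|u\|_{L^2}\le\lambda\|h\|_{L^2}$, and $\|g\|_{H^r}\le C\|h\|_{L^2}$ by the Cauchy–Schwarz inequality. Since also $\|f\|_{H^r}\le C\|h\|_{L^2}$, interpolation gives

$$\|u\|_{H^q}\le C\lambda^{1-q/r}\|h\|_{L^2}. \tag{5.2}$$

By (3.4), $\mathbf E\|g-\Pi_kg\|_{L^2}^2\le\alpha_k\langle K_Ny,y\rangle\le\alpha_k\|h\|_{L^2}^2$. The node sets increase within a finite set, so almost surely $\Pi_kg=g$ for large $k$. Applying (5.1) to $\Pi_{k+1}g-\Pi_kg=\Pi_{k+1}(g-\Pi_kg)$, we obtain

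$$\|g-\Pi_0g\|_{H^q}\le C\sum_{k\ge0}\beta_{k+1}^{q/r}\|g-\Pi_kg\|_{L^2}.$$

By the inequalities of Cauchy–Schwarz and Jensen and by (4.1),

$$\mathbf E\|g-\Pi_0g\|_{H^q}\le C\sum_{k\ge0}(2^{-k}\lambda)^{1-q/r}\|h\|_{L^2}\le C\lambda^{1-q/r}\|h\|_{L^2}. \tag{5.3}$$

Finally,

$$f-\Pi_0f^\delta=(g-\Pi_0g)+u-\Pi_0(u+f^\delta-f).$$

The first two terms are bounded by (5.3) and (5.2). By (5.1), the third has $H^q$-norm at most $C\beta_0^{q/r}(\lambda\|h\|_{L^2}+\delta)$, and $\mathbf E\beta_0^{q/r}\le C\lambda^{-q/r}$ by (4.1). □

If $r>2s$, deterministic nodes again fall short of the rate $\delta^{1-s/r}$. To see this, repeat the construction of Lemma 4.4 for fixed cubes with $L=\lceil\ell^{1+D/r}\rceil$. Case 1 is unchanged. In Case 2, the network $v$ in (4.10) satisfies

$$\|v\|_{H^s}\ge cM^{b'}\|v\|_{L^2},\qquad b'=\frac sD+\frac sr.$$

The datum $\delta v/\|v\|_{L^2}$ is admissible for $f=0$, and least squares reproduces it exactly. For $M\asymp\delta^{-1/(a+b')}$, the worst-case error is therefore at least $c\,\delta^{a/(a+b')}$. This exponent is smaller than $1-s/r$, because $b'>\theta a$ when $r>2s$.

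We have not determined the exact deterministic exponent for ordinary least squares. Our results also do not cover nodes that are fitted to the noisy data.
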